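# Second-order asymptotics for the isotonic estimator in a stereological model with oriented cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel cylinders in an opaque material are observed through their rectangular profiles on a plane. The isotonic estimator used to recover the distribution of their squared radius, aspect ratio, surface area or volume is known to be asymptotically normal at rate $\sqrt{\ln n/n}$. We determine its distribution up to a polynomially small error, which is $O(n^{-1/4+\varepsilon})$ in the regular case. The approximating law is that of the slope of the concave majorant of an integrated log-correlated Gaussian field with drift. It yields a complete expansion in powers of $1/\ln n$, the exact error in the known central limit theorem, and precise asymptotics for polynomially small tail probabilities. No normal approximation, however centered and scaled, is more accurate than a fixed power of $1/\ln n$. We also construct point-wise confidence intervals with coverage error $O(n^{-1/4+\varepsilon})$. The distributional results cover every local smoothness exponent $\gamma>1/2$ and include Wicksell's problem.

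## 1. Introduction

The bands in a steel microstructure are three-dimensional, but they are usually seen only on a polished section. Recovering sizes from sections is a classical task of stereology, going back to the study of spheres by Wicksell (1925). McGarrity, Sietsma and Jongbloed (2014) represented the bands by oriented cylinders. They expressed the distribution function of each quantity of interest as $1-N(t)/N(0)$, with $N$ decreasing, and proposed an isotonic estimator $\widehat N_n$. Their Theorem 5 states that
$$\sqrt{n/\ln n}\,\bigl(\widehat N_n(t)-N(t)\bigr)\leadsto\mathcal N(0,\tau/2),\tag{1}$$
where $\tau$ is the asymptotic variance of the plug-in estimator.

For spheres, (1) is due to Groeneboom and Jongbloed (1995). Golubev and Levit (1998) found efficient kernel estimators over Hölder classes. Gili, Jongbloed and van der Vaart (2023) showed that the isotonic estimator adapts to a local smoothness exponent $\gamma>1/2$, with the factor $1/2$ replaced by $1/(2\gamma)$, and proved a local asymptotic minimax bound. In a closely related model, Sen and Woodroofe (2012) proved consistency of the bootstrap.

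These are first-order results, and we know of no rate of convergence in (1). Since the normalization is logarithmic, the neglected terms can matter at any realistic sample size. Han and Kato (2022) obtained rates in ordinary isotonic regression, where the local limit is Brownian motion with drift. In the present problem the usual local limit is a parabola plus a random line, which contains no second-order information.

In this paper we localize on a finer scale, where a log-correlated field appears. This gives a family of random variables $S_R$, depending on the model only through $\gamma$, that plays the role of Chernoff's distribution. Our main result, Theorem 3, has three parts.

* The law of $\sqrt{n/\tau}\,(\widehat N_n(t)-N(t))$ is polynomially close to that of $S_{R_n}$, for an explicit $R_n$.
* The limit (1) is the first term of a complete expansion in powers of $1/\ln n$.
* Tail probabilities of polynomial size differ from the normal ones by a nontrivial limiting factor.

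The price is a Hölder condition in place of continuity, together with a moment condition of order $p>2$.

Several ideas come from elsewhere. The covariance kernel and its exact scaling are familiar from multifractal processes [Bacry and Muzy (2003)]. Theorem 2 is a mod-Gaussian limit in the sense of Jacod, Kowalski and Nikeghbali (2011), and the link between such limits and precise deviations is developed by Féray, Méliot and Nikeghbali (2016). Our coupling uses the Poissonization of Kac (1949) and an inequality of Sakhanenko (1985). Controlling contact points through slope increments, as in Lemma 3, is related to an argument of Molchan (2017).

Section 2 recalls the model and the estimator. Section 3 treats the integrated plug-in estimator, Section 4 the isotonic estimator, and Section 5 confidence intervals. Technical proofs are given in the appendices.

## 2. Cylinder model and nonparametric estimation

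We use the setting of McGarrity, Sietsma and Jongbloed (2014). The squared radius and height $(X,H)$ of a cylinder have density $f$, with $E_f\sqrt X<\infty$. One observes $n$ independent copies of the squared half-width and height $(Z,H)$ of a profile, with density
$$g(z,h)=\frac1{2E_f\sqrt X}\int_z^\infty(x-z)^{-1/2}f(x,h)\,dx.$$
A quantity of interest $T$ exceeds $u$ exactly when $X>q(H;u)$. For the squared radius, aspect ratio, surface area and volume, respectively,
$$q(h;u)=u,\qquad (hu)^2,\qquad \Bigl(\sqrt{h^2/4+u/(2\pi)}-h/2\Bigr)^2,\qquad \frac u{\pi h}.$$
The first choice is Wicksell's problem. Write $\dot q=\partial q/\partial u$ and $x_+^{-1/2}=x^{-1/2}1_{[x>0]}$, and put
$$K_u=(Z-q(H;u))_+^{-1/2},\qquad N(u)=EK_u,\qquad U(u)=\int_0^uN(v)\,dv.$$
Then $N(0)=EZ^{-1/2}<\infty$ and $F_T=1-N/N(0)$, so $U$ is concave.

Let $P_n$ be the empirical measure and $\nu_n=\sqrt n(P_n-P)$. The plug-in estimator is $\widetilde N_n(u)=P_nK_u$. The isotonic estimator $\widehat N_n$ is the right derivative of the least concave majorant on $[0,\infty)$ of $U_n(u)=\int_0^u\widetilde N_n(v)\,dv$.

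Fix $t>0$. Define the apparent size $Y$ of a profile and its weight $W$ by
$$q(H;Y)=Z,\qquad W=\Bigl(\frac{Y-t}{Z-q(H;t)}\Bigr)^{1/2},$$
so that $K_t=W(Y-t)_+^{-1/2}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The probability space is enlarged whenever a coupling requires it.

## 3. Gaussian approximation of the plug-in estimator

Three assumptions are needed.

**Assumption 1.** For some $a>0$, $\gamma>1/2$ and $\alpha\in(0,1/2]$, as $x\to0$,
$$U(t+x)-U(t)-xN(t)=-a\,m(x)\bigl(1+O(|x|^\alpha)\bigr),\qquad m(x)=\frac{|x|^{\gamma+1}}{\gamma+1}.$$

**Assumption 2.** The function $\tau(u)=\int_0^\infty g(q(h;u),h)\,dh$ satisfies $\tau(u)=\tau+O(|u-t|^\alpha)$ as $u\to t$, with $0<\tau<\infty$.

**Assumption 3.** For some $p>2$ and $\eta\in(0,t/2]$, we have $E[K_t^p;Y>t+\eta]<\infty$ and
$$\sup_{|u-t|\le\eta}\int_0^\infty\bigl(\dot q(h;u)+\dot q(h;u)^{1-p/2}\bigr)g(q(h;u),h)\,dh<\infty.$$

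If $T$ has a positive Hölder continuous density $f_T$ near $t$, Assumption 1 holds with $\gamma=1$ and $a=N(0)f_T(t)$. In Wicksell's problem, Assumption 2 implies Assumption 3 for every $p$. Sufficient conditions for the other quantities are given in Appendix A.

That appendix also proves two facts. First,
$$K_u=e_uW(Y-u)_+^{-1/2},\tag{2}$$
where $|e_u-1|\le C|u-t|$ for $|u-t|\le\eta$, and $e_u\le1$ for all $u\ge t$. Second, on $[t-\eta,t+\eta]$,
$$E[1+W^p;Y\in du]\le C\,du,\qquad E[W^2;Y\in du]=\bigl(\tau+O(|u-t|^\alpha)\bigr)du.\tag{3}$$

### 3.1. The approximating process

For $R>0$, the Fourier transform of $\ln^+(R/|u|)$ is
$$\frac2{|\omega|}\int_0^{R|\omega|}\frac{\sin y}{y}\,dy>0.$$
Hence there is a centered Gaussian process $G_R$ on $\mathbb R$ with
$$\operatorname{Cov}(G_R(s),G_R(s'))=\int_0^s\int_0^{s'}\ln^+\frac R{|u-v|}\,dv\,du.$$
For $R\ge1$, $\operatorname{Var}G_R(1)=\ln R+3/2$. We take a continuous version, which has the following properties.

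**(G1)** It has stationary increments and $G_R(-\,\cdot)\overset d=G_R$. For $M>0$, $G_R(M\,\cdot)\overset d=MG_{R/M}$.

**(G2)** If $2M\le R_0\le R$, then on $[-M,M]$ it has the law of $G_{R_0}(s)+s\zeta$, with $\zeta\sim\mathcal N(0,\ln(R/R_0))$ independent of $G_{R_0}$.

**(G3)** Let $R\ge1$ and $k(s)=\int_0^sk'$ with $k'\in L^2(\mathbb R)$. The squared Cameron–Martin norm of $k$ is at most $C\int(1+|\omega|)|\widehat{k'}(\omega)|^2d\omega$. If this quantity is bounded by a constant, then for each $\theta\in(0,1)$ and all measurable $A$,
$$P(G_R+k\in A)\le C_\theta P(G_R\in A)^\theta.$$

**(G4)** If $R\ge2$ and $R'\le R$, then $P(\sup_{|s|\le1}|G_{R'}(s)|>y)\le C\exp(-cy^2/\ln R)$.

The first two properties follow by comparing covariances. For (G3), the Fourier transform above is at least $c/(1+|\omega|)$, and the last claim is Hölder's inequality applied to the Cameron–Martin density. For (G4), the increments have variance at most $C|s-s'|\ln R$, so Dudley's bound and Gaussian concentration apply.

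### 3.2. The coupling

To accommodate estimation of $N(0)$ later, we allow a linear correction. Call $\chi=\chi(Z,H)\in L^p$ *admissible* if $E\chi=N(t)$ and $|\chi|\le C_0(1+W)$ on $\{|Y-t|\le\eta\}$. Constants may depend on $C_0$, but not otherwise on $\chi$. Section 4 uses only $\chi\equiv N(t)$.

By (3), for $t<u\le t+\eta$,
$$E[(K_t-\chi)^2;Y\in du]=\frac{\tau+O((u-t)^\alpha)}{u-t}\,du.\tag{4}$$
Also $E[\chi^2;t-b\le Y<t]=O(b)$. So there is a number $\vartheta(\chi)\ge-C$ such that
$$E[(K_t-\chi)^2;|Y-t|>b]=\tau\ln(1/b)+\vartheta(\chi)+O(b^\alpha),\qquad b\downarrow0.\tag{5}$$
Put
$$\rho(\chi)=4e^{\vartheta(\chi)/\tau},\qquad \psi_{b,s}=\int_0^sK_{t+bv}\,dv.$$
Note that $U_n(t+bs)-U_n(t)=bP_n\psi_{b,s}$.

**Theorem 1.** *Under Assumptions 1–3 there are $b_0>0$ and $C$ with the following property. For every $n\ge1$, $b\in(0,b_0]$ and admissible $\chi$, there is a version of $G_{\rho(\chi)/b}$ such that*
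$$\begin{aligned}&\Bigl\|\sup_{|s|\le1}\bigl|\tau^{-1/2}\nu_n(\psi_{b,s}-s\chi)-G_{\rho(\chi)/b}(s)\bigr|\Bigr\|_p\\&\qquad\le C\Bigl\{b^\alpha+n^{1/p-1/2}\bigl(b^{1/p-1/2}+\|\chi\|_p\bigr)+n^{-1/4}\bigl(\sqrt{\ln(1/b)}+\|\chi\|_2\bigr)\Bigr\}.\end{aligned}$$

The proof is in Appendix B.

## 4. Asymptotic distribution of the isotonic estimator

### 4.1. The reference distribution

For a continuous function $y$, let $\mathcal S(y)$ be the right derivative at $0$ of its least concave majorant. Let $\mathcal S^M(y)$ be the same quantity for the restriction of $y$ to $[-M,M]$. Let $D^M(y)$ be the distance from $0$ to the nearest *contact point*, that is, a point where this restriction equals its majorant. Adding $\zeta s$ to $y(s)$ adds $\zeta$ to both slopes and leaves $D^M$ unchanged. Define
$$S_R=\mathcal S(G_R-m),\qquad S_R^M=\mathcal S^M(G_R-m).$$

**Lemma 1.** *Let $M\ge1$, and let $y$ be continuous on an interval containing $[-M,M]$, with $y(0)=0$.*

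*(a) For $0<\ell\le M$, $\mathcal S^M(y)\le\sup_{0\le s\le M}(y(s)-y(-\ell))/(s+\ell)$.*

*(b) If $y(\pm1)\ge-3L$ and $y(s)\le L(1+|s|)$ on $[-M,M]$, then $|\mathcal S^M(y)|\le4L$. If also $y(s)\le-4L|s|$ for $|s|>M$, then $\mathcal S(y)=\mathcal S^M(y)$.*

*(c) If $\tilde y$ is continuous and $|\tilde y-y|\le\varepsilon$ on $[-M,M]$, then $|\mathcal S^M(\tilde y)-\mathcal S^M(y)|\le2\varepsilon/D^M(y)$.*

*Proof.* Let $y^*$ be the majorant on $[-M,M]$, and let $l$ be the line through $(0,y^*(0))$ with slope $\mathcal S^M(y)$. Then $l\ge y$ on $[-M,M]$, with equality at the endpoints $s_-\le0\le s_+$ of the interval $\{y^*=l\}$. Comparing $l$ at $-\ell$ and $s_+$ proves (a) and the upper bound in (b). Comparing it at $s_-$ and $1$ gives the lower bound.

Since $l(0)\ge0$, the additional condition in (b) makes $l$ a majorant on the whole interval. The global least concave majorant then lies between $y^*$ and $l$ on $[-M,M]$, so it has the same right derivative at $0$.

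For (c), the two majorants differ by at most $\varepsilon$, and $y^*$ is affine on $[-D,D]$, where $D=D^M(y)$. The slope $\mathcal S^M(\tilde y)$ lies between the chord slopes of $\tilde y^*$ over $[0,D]$ and $[-D,0]$. ∎

Put $G_R^\circ(s)=G_R(s)-sG_R(1)$. Let $L_R$ be the least $L\ge1$ such that $|G_R^\circ(s)|\le L(1+|s|)+m(s)/2$ for all $s$.

**Lemma 2.** *Uniformly in $R\ge2$, $M\ge1$ and $L\ge1$,*
$$P(L_R>L)\le Ce^{-cL^{3/2}},\qquad P(S_R\ne S_R^M)\le Ce^{-cM^{3/4}}.$$
*Both $S_R$ and $S_R^M$ are within $4L_R$ of $G_R(1)$.*

*Proof.* By (G2), the law of $G_R^\circ$ on $[-2^j,2^j]$ is unchanged when $R$ is replaced by $\min(R,2^{j+1})$. Hence (G1) and (G4) give
$$P\Bigl(\sup_{|s|\le2^j}|G_R^\circ(s)|>2^jy\Bigr)\le Ce^{-cy^2/(j+1)}.$$
If $L_R>L$, this event occurs for some $j\ge0$ with $y=c(L+2^{j\gamma})$. Since $(L+2^{j\gamma})^2/(j+1)\ge c(L^{3/2}+2^{j\gamma})$, summation over $j$ proves the first bound.

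The other claims follow from Lemma 1(b) with $y=G_R^\circ-m$ and $L=L_R$. Its additional condition holds once $M^\gamma\ge12(\gamma+1)L_R$. ∎

The next lemma allows us to use Lemma 1(c) with almost no loss in the rate.

**Lemma 3.** *For each $\theta\in(0,1)$, uniformly in $R\ge4$, $M\ge2$ and $u>0$,*
$$P\bigl(D^M(G_R-m)\le u\bigr)\le C_\theta u^\theta.$$

*Proof.* We may assume $u\le1/12$. On the event in question, some line majorizes $G_R-m$ on $[-2,2]$ and touches it in $[-u,u]$. This property is unaffected by linear terms, so by (G2) we may take $R=4$.

Since $\gamma>1/2$, the restriction of $m'$ to $[-2,2]$ extends to a function in the Sobolev space $H^1(\mathbb R)$. By (G3), it therefore suffices to prove the bound, for every $\theta<1$, for the same property of $G=G_4$ without drift. By stationarity of the increments, its probability is at most $P(A_x)$ for each $|x|\le1/4$. Here $A_x$ is the event that some line $l$ majorizes $G$ on $[-1,1]$ and touches it at a point $s_0\in[x-u,x+u]$.

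Let $\mathcal D_x(y)$ be the decrease, between $x-3u$ and $x+3u$, of the right derivative of the least concave majorant of $y$ on $[-1,1]$. The total decrease over $[-1/2,1/2]$ is at most $8\sup_{[-1,1]}|y|$. Summing over a grid of spacing $6u$, we find a nonrandom $|x|\le1/4$ with $E\mathcal D_x(G)\le Cu$.

Put $\varepsilon=(\ln(1/u))^{-1/2}$. Let $k(0)=0$ and
$$k'(s)=-\varepsilon\operatorname{sgn}(s-x)\min\{1,(|s-x|/u-1)_+\},\qquad |s|\le1.$$
Continue $k'$ linearly to zero at $\pm2$, and by zero beyond. Two integrations by parts give
$$|\widehat{k'}(\omega)|\le C\varepsilon\min\{1,|\omega|^{-1},u^{-1}\omega^{-2}\}.$$
By (G3), the Cameron–Martin norm of $k$ is bounded uniformly in $u$.

On $A_x$, the function $l+k$ is a concave majorant of $G+k$ on $[-1,1]$ and touches it at $s_0$. Moreover, $k(x\pm3u)=k(s_0)-3\varepsilon u/2$ and $|x\pm3u-s_0|\le4u$. Comparing the chords from $s_0$ to $x\pm3u$ gives $\mathcal D_x(G+k)\ge3\varepsilon/4$. By (G3) and Markov's inequality,
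$$P(A_x)\le C_\theta P\bigl(\mathcal D_x(G)\ge3\varepsilon/4\bigr)^\theta\le C_\theta(u/\varepsilon)^\theta.$$
As $\theta<1$ is arbitrary, the logarithm can be absorbed. ∎

**Theorem 2.** *There is an even entire function $\Psi$, depending only on $\gamma$, such that*
$$R^{-z^2/2}Ee^{zS_R}=\Psi(z)+O(e^{-\sqrt R}),\qquad R\to\infty,$$
*uniformly on compact subsets of $\mathbb C$. The same holds with $S_R^{R/2}$ in place of $S_R$. The function $\Psi$ is positive on $\mathbb R$, $\Psi(0)=1$, and*
$$\ln\Psi(\lambda)\le-\frac{\lambda^2\ln\lambda}{2\gamma}+C\lambda^2,\qquad\lambda\ge1.\tag{6}$$

*Proof.* Write $\Psi_R(z)=R^{-z^2/2}Ee^{zS_R}$. Let $2\le R\le R'\le2R$ and $M=R/2$. By (G2),
$$Ee^{zS_{R'}^M}=(R'/R)^{z^2/2}Ee^{zS_R^M}.$$
For bounded $z$, Lemma 2 and the Cauchy–Schwarz inequality show that dropping the superscript $M$ changes either expectation by at most $CR^Ce^{-cR^{3/4}}$. Hence $|\Psi_{R'}-\Psi_R|$ obeys a bound of the same form. Summing along $R,2R,4R,\ldots$ proves both convergence statements, and the limit is entire.

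By Lemma 3, the majorant of $G_R-m$ is almost surely differentiable at $0$. Reflection then shows that $S_R$ is symmetric, so $\Psi$ is even.

For positivity, let $k_R(s)=\operatorname{Cov}(G_R^\circ(s),G_R(1))$. Since $|\ln^+(R/w)-\ln R|\le|\ln w|$ for $R\ge1$, we have $|k_R(s)|\le C(1+|s|)\ln(2+|s|)$. Tilting by $e^{\lambda G_R(1)}$ gives, for real $\lambda$,
$$\Psi_R(\lambda)=e^{3\lambda^2/4}E\exp\{\lambda\mathcal S(G_R^\circ+\lambda k_R-m)\}.$$
By Lemma 1(b), this slope is at most $4(L_R+C_\lambda)$ in absolute value. Jensen's inequality and Lemma 2 bound $\Psi_R(\lambda)$ away from zero.

Finally, let $\lambda\ge1$, $\ell=\lambda^{1/\gamma}$ and $R\ge2\ell$. Then $m(\ell)/\ell\le\lambda$. By Lemma 1(a) with $M\to\infty$, and (G1), $S_R$ is stochastically smaller than $\lambda+\Xi$, where
$$\Xi=\sup_{s\ge0}\frac{G_{R/\ell}(s)-G_{R/\ell}(-1)-\lambda m(s)}{s+1}\le G_{R/\ell}(1)+3L_{R/\ell}+1.$$
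Thus $E\Xi\le C$. Each Gaussian variable in the supremum has variance at most $\ln(R/\ell)+3/2$. Gaussian concentration yields
$$\ln Ee^{\lambda S_R}\le\lambda^2+C\lambda+\tfrac12\lambda^2\bigl(\ln(R/\ell)+\tfrac32\bigr),$$
which implies (6). ∎

Near zero, write $\ln\Psi(z)=\sum_{j\ge1}c_{2j}z^{2j}/(2j)!$. If $c_{2j}$ vanished for all $j\ge2$, then $\Psi(z)$ would equal $e^{c_2z^2/2}$ everywhere, contrary to (6). Hence
$$j_0=\min\{j\ge2:c_{2j}\ne0\}<\infty.$$

### 4.2. The distribution of the estimator of $N(t)$

Let $\vartheta$ and $\rho$ correspond to $\chi\equiv N(t)$. Explicitly,
$$\vartheta=\lim_{b\downarrow0}\bigl\{E[K_t^2;Y>t+b]-\tau\ln(1/b)\bigr\}-N(t)^2,\qquad\rho=4e^{\vartheta/\tau}.$$
Define
$$\Delta_n=\sqrt{\frac n\tau}\bigl(\widehat N_n(t)-N(t)\bigr),\qquad\delta_n=\Bigl(\frac\tau{a^2n}\Bigr)^{1/(2\gamma)},\qquad R_n=\frac\rho{\delta_n}.$$
Then $\ln R_n=v_n+\mu$, where
$$v_n=\frac{\ln n}{2\gamma},\qquad\mu=\ln4+\frac\vartheta\tau+\frac1{2\gamma}\ln\frac{a^2}\tau.$$
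The accuracy of the approximation is governed by
$$r=\min\Bigl\{\frac\alpha{2\gamma},\ \Bigl(1-\frac1{2\gamma}\Bigr)\Bigl(\frac12-\frac1p\Bigr)\Bigr\}\in(0,1/4].$$
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) For every $\kappa<rp/(p+1)$,*
$$\sup_x\bigl|P(\Delta_n\le x)-P(S_{R_n}\le x)\bigr|=O(n^{-\kappa}).$$
*In particular, every $\kappa<1/4$ is allowed if $\gamma=1$, $\alpha=1/2$ and Assumption 3 holds for all $p$.*

*(ii) Write $e^{\mu z^2/2}\Psi(z)=\sum_{j\ge0}\beta_jz^{2j}$. For every $J\ge0$, uniformly in $x$,*
$$P\bigl(\Delta_n\le x\sqrt{v_n}\bigr)=\Phi(x)+\sum_{j=1}^J\frac{\beta_j}{v_n^j}\Phi^{(2j)}(x)+O(v_n^{-J-1}).$$

*(iii) If $0<\lambda_0<\sqrt{4\gamma rp}$, then uniformly in $\lambda\in[0,\lambda_0]$,*
$$\frac{P(\pm\Delta_n>\lambda v_n)}{\bar\Phi(\lambda\sqrt{v_n})}\longrightarrow e^{\mu\lambda^2/2}\Psi(\lambda).$$

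*Proof.* Write $\delta=\delta_n$, $v=v_n$, $L=(\ln n)^2$ and $M=L^2$. We have $\Delta_n=\mathcal S(y_n)$, where
$$y_n(s)=\frac{U_n(t+\delta s)-U_n(t)-\delta sN(t)}{\delta\sqrt{\tau/n}},\qquad s\ge-t/\delta.$$
Since $a\delta^\gamma=\sqrt{\tau/n}$, Assumption 1 gives
$$Ey_n(s)=-m(s)\bigl(1+O(|\delta s|^\alpha)\bigr).\tag{7}$$
Also, for $\ell>0$,
$$(y_n-Ey_n)(\ell s)=\ell\tau^{-1/2}\nu_n\psi_{\ell\delta,s}.\tag{8}$$

*Step 1: Localization.* We show that
$$P\bigl(\Delta_n\ne\mathcal S^M(y_n)\bigr)\le n^{-rp}(\ln n)^C.\tag{9}$$
Decrease $b_0$ so that $-2m(s)\le Ey_n(s)\le-m(s)/2$ for $|\delta s|\le b_0$. For $b=2^j\delta\le b_0$ with $j\ge0$, the error in Theorem 1 is at most $C2^{j\gamma}n^{-r}\sqrt{\ln n}$, because $\alpha<\gamma$. Fix a small $c>0$. By Markov's inequality and (G4),
$$\sup_{|s|\le1}|\tau^{-1/2}\nu_n\psi_{2^j\delta,s}|\le L/2+c2^{j\gamma}$$
holds for all these $O(\ln n)$ values of $j$, except with probability $n^{-rp}(\ln n)^C$. On that event, (8) gives $|y_n-Ey_n|(s)\le L(1+|s|)+m(s)/4$ for $|\delta s|\le b_0/2$. Therefore
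$$y_n(\pm1)\ge-3L,\qquad y_n(s)\le L(1+|s|)-m(s)/4\quad\text{for }|\delta s|\le b_0/2.\tag{10}$$

Next we claim that, except with probability $O(n^{-p/2})$,
$$U_n(u)-U_n(t)-(u-t)N(t)\le-c|u-t|\quad\text{for all }u\ge0\text{ with }|u-t|\ge b_0/2.\tag{11}$$
Assumption 1 implies $N(t)>0$. Together with concavity, it also gives (11) with $U$ in place of $U_n$. By (2), for $u\ge t+\ell$ with $\ell>0$,
$$\frac1{u-t}\int_t^uK_w\,dw\le2W\max(Y-t,\ell)^{-1/2}1_{[Y>t]}.\tag{12}$$
The right side is in $L^p$ and is dominated by $2K_t$. Fix $\ell$ so large that its mean is below $N(t)/4$. Its sample mean is below $N(t)/2$ except with probability $O(n^{-p/2})$. This proves (11) for $u\ge t+\ell$.

On $[0,t+\ell]$, $U_n$ is monotone and $U$ is continuous. So it suffices to have $U_n(u)-U_n(t)\le U(u)-U(t)+\varepsilon$ on a fixed finite grid, for a fixed small $\varepsilon$. For $u>t$ the summands are in $L^p$ by (12), and the failure probability is $O(n^{-p/2})$. For $u<t$ they are nonpositive and integrable, and truncation with Hoeffding's inequality gives an exponential bound. This proves (11).

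Inequality (11) says that $y_n(s)\le-c\sqrt n|s|$ for $|\delta s|\ge b_0/2$. Since $M^\gamma/L\to\infty$, (10) and Lemma 1(b) now give (9).

*Step 2: Coupling.* Apply Theorem 1 with $b=M\delta$, and use (7), (8), (G1) and (G2). We obtain a process $G_{2M}$ and an independent $\zeta\sim\mathcal N(0,w)$, where
$$w=v+\mu-w_0,\qquad w_0=\ln(2M),$$
such that
$$\Bigl\|\sup_{|s|\le M}\bigl|y_n(s)-G_{2M}(s)-s\zeta+m(s)\bigr|\Bigr\|_p\le n^{-r}(\ln n)^C.$$
Let $0<r'<r$ and $\varepsilon=n^{-r'}$. Let $\Omega_n$ be the event that this supremum is at most $\varepsilon$ and that $\Delta_n=\mathcal S^M(y_n)$. Then
$$P(\Omega_n^c)\le n^{-(r-r')p}(\ln n)^C.\tag{13}$$

Put
$$S^\circ=S_{2M}^M,\qquad D=D^M(G_{2M}-m),\qquad\Lambda=|G_{2M}(1)|+4L_{2M}+4.$$
These variables are independent of $\zeta$. By Lemmas 2 and 3, for fixed $k>0$ and $\theta\in(0,1)$,
$$Ee^{k\Lambda}\le(\ln n)^{C_k},\qquad E\min(1,\varepsilon/D)\le C_\theta\varepsilon^\theta.\tag{14}$$
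On $\Omega_n$, Lemma 1(b) and (c) place both $S^\circ$ and $\Delta_n-\zeta$ in the interval
$$I=[-\Lambda,\Lambda]\cap[S^\circ-2\varepsilon/D,\ S^\circ+2\varepsilon/D].$$
Hence, for every $x$,
$$\bigl|P(\Delta_n>x)-P(\zeta+S^\circ>x)\bigr|\le P(\Omega_n^c)+P(x-\zeta\in I).\tag{15}$$

*Step 3: Proof of (i).* For large $n$ the density of $\zeta$ is at most $1$. By (14), the last term in (15) is then $O(\varepsilon^\theta)$. Take $r'=rp/(p+1)$, so that $(r-r')p=r'$, and take $\theta$ close to $1$. Finally, $\zeta+S^\circ$ has the law of $S_{R_n}^M$. By Lemma 2 this equals $S_{R_n}$, except with probability $Ce^{-c(\ln n)^3}$.

*Step 4: Proof of (ii).* By (i), we may replace $\Delta_n$ by $S_{R_n}$. Let $\varphi_n$ be the characteristic function of $S_{R_n}/\sqrt v$. For $|\omega|\le\sqrt v$, Theorem 2 and Cauchy's estimate give
$$\Bigl|\varphi_n(\omega)-e^{-\omega^2/2}\sum_{j=0}^J\beta_j\frac{(i\omega)^{2j}}{v^j}\Bigr|\le Ce^{-\omega^2/2}\Bigl(\frac{\omega^{2J+2}}{v^{J+1}}+|\omega|e^{-\sqrt{R_n}}\Bigr).$$
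For $|\omega|>\sqrt v$, apply Lemma 2 and (G2) with $R_0=\sqrt{R_n}$ on the window $[-R_0/2,R_0/2]$. This gives
$$|\varphi_n(\omega)|\le e^{-\omega^2/5}+C\exp(-cR_n^{3/8}).$$
The Fourier–Stieltjes transform of $\Phi^{(2j)}$ is $(i\omega)^{2j}e^{-\omega^2/2}$. Esseen's smoothing inequality with cutoff $v^{J+1}$ proves (ii).

*Step 5: Proof of (iii).* We treat the upper tail. The lower tail is handled identically, since $\Psi$ is even. Note that
$$\bar\Phi(\lambda\sqrt v)\ge cv^{-1/2}e^{-\lambda^2v/2},\qquad e^{-\lambda^2v/2}=n^{-\lambda^2/(4\gamma)}.$$
Choose $r'$ so small that $(r-r')p>\lambda_0^2/(4\gamma)$. Then (13) is $o(\bar\Phi(\lambda\sqrt v))$.

For large $n$ we have $v/2\le w\le v$, so the density of $\zeta$ on $\lambda v-I$ is at most $\exp(-\lambda^2v/2+2\lambda_0\Lambda)$. The length of $I$ is at most $4\Lambda\min(1,\varepsilon/D)$. By (14) and Cauchy–Schwarz,
$$P(\lambda v-\zeta\in I)\le e^{-\lambda^2v/2}(\ln n)^C\varepsilon^{1/3}=o\bigl(\bar\Phi(\lambda\sqrt v)\bigr).$$
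By (15), it remains to evaluate $E\bar\Phi(u)$, where $u=(\lambda v-S^\circ)/\sqrt w$.

Uniformly on $\{|S^\circ|\le v^{1/4}\}$, we have $u-\lambda\sqrt v=o(1)$ and
$$u^2/2=\lambda^2v/2+\lambda^2(w_0-\mu)/2-\lambda S^\circ+o(1).$$
The function $\ln\bar\Phi(u)+u^2/2$ is Lipschitz on $[-1,\infty)$. On this event, therefore,
$$\frac{\bar\Phi(u)}{\bar\Phi(\lambda\sqrt v)}=\exp\{\lambda S^\circ+\lambda^2(\mu-w_0)/2+o(1)\}.$$
On the complement, the Chernoff bound gives
$$\bar\Phi(u)\le e^{-\lambda u\sqrt w+\lambda^2w/2}\le C\sqrt v\,\bar\Phi(\lambda\sqrt v)e^{\lambda S^\circ},$$
while (14) gives $E[e^{\lambda S^\circ};|S^\circ|>v^{1/4}]\le v^Ce^{-v^{1/4}}$. So the complement is negligible. Theorem 2 gives $e^{-\lambda^2w_0/2}Ee^{\lambda S^\circ}\to\Psi(\lambda)$ uniformly, which completes the proof. ∎

For $\gamma=1$ and $J=0$, part (ii) is (1) with an error bound. Part (iii) shows that the normal tail approximation has vanishing relative error up to $o(\sqrt{\ln n})$ standard deviations. This range cannot be extended to order $\sqrt{\ln n}$, because $e^{\mu z^2/2}\Psi(z)$ is entire and nonconstant.

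The accuracy of normal approximations can now be stated exactly.

**Corollary 1.** *Under Assumptions 1–3,*
$$\sup_x\bigl|P(\Delta_n\le x\sqrt{v_n})-\Phi(x)\bigr|=\frac{\gamma|\mu+c_2|}{\sqrt{2\pi e}\,\ln n}+O\bigl((\ln n)^{-2}\bigr).$$
*Moreover,*
$$\inf_{x_0\in\mathbb R,\ \sigma>0}\ \sup_x\Bigl|P(\Delta_n\le x)-\Phi\Bigl(\frac{x-x_0}\sigma\Bigr)\Bigr|\asymp(\ln n)^{-j_0}.$$

*Proof.* The first claim follows from $\beta_1=(\mu+c_2)/2$ and $\sup|\Phi''|=(2\pi e)^{-1/2}$.

Step 4 also applies with $(v_n,\mu)$ replaced by $(\tilde v_n,-c_2)$, where $\tilde v_n=v_n+\mu+c_2$. It gives
$$P(\Delta_n\le x\sqrt{\tilde v_n})=\Phi(x)+\frac{c_{2j_0}}{(2j_0)!}\tilde v_n^{-j_0}\Phi^{(2j_0)}(x)+O(\tilde v_n^{-j_0-1}).$$
This proves the upper bound. Suppose that $\Phi((x-x_n)/\sigma_n)$ approximated the left side with uniform error $o(\tilde v_n^{-j_0})$ along a subsequence. Evaluation at $x=0$ and $x=1$ shows that $x_n$ and $\sigma_n-1$ are $O(\tilde v_n^{-j_0})$. Taylor expansion would then put $\Phi^{(2j_0)}$ in the span of $\Phi'$ and $\Phi''$, which is impossible. ∎

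## 5. Confidence intervals for the distribution function

Inference on $F_T(t)$ also requires an estimator of $N(0)$. We do not use $\widehat N_n(0)$, for the following reason. Always $\widehat N_n(0)\ge\widetilde N_n(0)$, and $\widetilde N_n(0)$ has a centered normal limit with variance $g_Z(0)$, where $g_Z$ is the density of $Z$ [McGarrity, Sietsma and Jongbloed (2014), Theorem 2]. Thus (1) cannot hold at $t=0$ when $g_Z(0)>0$, although their Theorem 5 is stated for $t\ge0$.

Instead, put $b_n=n^{-1/2}$ and
$$\xi_n=Z^{-1/2}1_{[Z>b_n]}+2b_n^{-1/2}1_{[Z\le b_n]},\qquad\bar N_n=P_n\xi_n,\qquad\widehat F_n=1-\frac{\widehat N_n(t)}{\bar N_n}.$$
Estimate the remaining constants by
$$\begin{aligned}\hat\tau&=b_n^{-1}P_n[W^2;t<Y\le t+b_n],\\ \hat a&=b_n^{-1}\bigl\{2U_n(t)-U_n(t-\sqrt{b_n})-U_n(t+\sqrt{b_n})\bigr\},\\ \hat w&=P_n\bigl[(K_t-(1-\widehat F_n)\xi_n)^2;|Y-t|>b_n\bigr],\\ \widehat R&=4\hat a\,\hat\tau^{-1/2}e^{\hat w/\hat\tau}.\end{aligned}$$
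Let $z(R)$ be the $0.975$-quantile of $S_R$ for $\gamma=1$. Other levels are treated in the same way.

**Corollary 2.** *Suppose that $T$ has a positive Lipschitz density near $t$, and that $g_Z$ is Lipschitz in a right neighborhood of $0$. Let Assumption 2 hold with $\alpha=1/2$, and let Assumption 3 hold for all $p$. Then, for every $\kappa<1/4$, the interval*
$$\widehat F_n\pm\frac{z(\widehat R)}{\bar N_n}\sqrt{\frac{\hat\tau}n}$$
*covers $F_T(t)$ with probability $0.95+O(n^{-\kappa})$. The interval may be defined arbitrarily if $\hat\tau=0$ or $\widehat R<4$.*

*Proof.* The Lipschitz condition on $g_Z$ gives $E\xi_n=N(0)+O(n^{-3/4})$. By Appendix A, $\chi_n=N(t)\xi_n/E\xi_n$ is admissible with a fixed $C_0$. It satisfies $\|\chi_n\|_2^2\le C\ln n$ and $\|\chi_n\|_p\le Cb_n^{1/p-1/2}$. Put $R_n'=\rho(\chi_n)/\delta_n$. By (5), $c\sqrt n\le R_n'\le n^C$.

Subtract $s\tau^{-1/2}\nu_n\chi_n$ from $y_n(s)$. This does not affect the equality of the global and local slopes in (9). Steps 2 and 3 above then apply, with $\chi_n$ in Theorem 1 and $R_n'$ in place of $R_n$. They show that
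$$\Delta_n-\tau^{-1/2}\nu_n\chi_n=\sqrt{n/\tau}\,\bar N_n\bigl(F_T(t)-\widehat F_n+O(n^{-3/4})\bigr)\tag{16}$$
is within Kolmogorov distance $O(n^{-\kappa})$ of $S_{R_n'}$. The remainder in (16) is nonrandom.

Let $\tilde w$ be $\hat w$ with $\chi_n$ in place of $(1-\widehat F_n)\xi_n$. The summands of $\hat\tau$ and $\tilde w$ have $p$th moments $O(b_n^{1-p})$ for all $p\ge2$. By Rosenthal's inequality, (3) and (5), both $\hat\tau-\tau$ and $\tilde w-\tau\ln(1/b_n)-\vartheta(\chi_n)$ are $O(n^{-1/4})$ in every $L^p$. The same is true of $\bar N_n-N(0)$.

With $b=n^{-1/4}$, we have $\hat a=-b^{-1}P_n(\psi_{b,1}+\psi_{b,-1})$. Its bias is $O(b)$. By (17) and (18) in Appendix B, its fluctuation is $O(n^{-1/4}\sqrt{\ln n})$ in every $L^p$.

By (16) and Lemma 2, $|1-\widehat F_n-N(t)/E\xi_n|\le n^{-1/3}$ except with probability $O(n^{-\kappa})$. The sample second moments entering $\hat w$ are $O(\ln n)$ outside such an event, so there $|\hat w-\tilde w|\le n^{-1/4}$. Altogether, except with probability $O(n^{-\kappa})$,
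$$|\hat\tau/\tau-1|+|\ln(\widehat R/R_n')|+|\bar N_n-N(0)|\le n^{-\kappa}.$$

For $|\ln(R/R_n')|\le1$, (G2) and Lemma 2 give
$$P(S_R\le x)=E\,\Phi\Bigl(\frac{x-S^\circ}{\sqrt{\ln(R/(2M))}}\Bigr)+O(n^{-1}).$$
The expectation is uniformly Lipschitz in $x$ and in $\ln R$. Also $z(R)=O(\sqrt{\ln n})$ by Lemma 2. Outside the exceptional event, $z(\widehat R)\sqrt{\hat\tau/\tau}$ therefore lies between nonrandom numbers $z_\pm$ with $P(S_{R_n'}\le z_\pm)=0.975+O(n^{-\kappa}\sqrt{\ln n})$. The result follows from (16) and the symmetry of $S_{R_n'}$, since $\kappa<1/4$ is arbitrary. ∎

## 6. Discussion

Up to a polynomially small perturbation, the error of the isotonic estimator is a sum of two independent parts. Profiles whose apparent size is far from $t$, on the scale $\delta_n$, contribute a normal variable with variance of order $\ln n$. The concave majorant contributes a smaller part that is not normal. The limit (1) records only the first part. Theorem 3 retains both, and Corollary 1 shows that both are needed for polynomial accuracy.

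Some questions remain. We have not shown that the exponent $1/4$ is optimal, and we have not computed $c_2$ or decided whether $j_0=2$. The quantiles $z(R)$ require simulation of a known Gaussian process, and the small-sample performance of the intervals has not been studied here. Edge effects and dependence between profiles lie outside the model.

## Appendix A: Relationships for the quantities of interest

For all four quantities, $\dot q(h;u)$ is nondecreasing in $u$ and $\dot q(h;u)/u$ is nonincreasing. Only the surface area needs checking. With $\varrho=\sqrt q$, we have $u=2\pi\varrho(\varrho+h)$ and
$$\dot q=\frac\varrho{\pi(2\varrho+h)},\qquad\frac{\dot q}u=\frac1{2\pi^2(2\varrho+h)(\varrho+h)}.$$
It follows that the divided difference $q[y,u]=\int_0^1\dot q(H;\theta y+(1-\theta)u)\,d\theta$ satisfies
$$1\le q[y,u']/q[y,u]\le u'/u,\qquad0<u\le u'.$$
Since $W=q[Y,t]^{-1/2}$ and $K_u=q[Y,u]^{-1/2}(Y-u)_+^{-1/2}$, this proves (2).

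It also shows that $W^2\dot q(H;Y)$ lies between $1$ and $Y/t$. The substitution $z=q(h;u)$ now gives (3) from Assumptions 2 and 3. Finally, $Z=q(H;Y)\ge Y\dot q(H;Y)/2$. Hence $\xi_n\le2Z^{-1/2}\le CW$ when $|Y-t|\le\eta$, as used in Section 5.

To verify Assumption 3, suppose that $g(z,h)\le C_k(1+z+h)^{-k}$ for every $k$.

* For the squared radius, surface area and volume, $c(1+h)^{-2}\le\dot q\le C(1+q)$ near $t$. On $\{Y>t+\eta\}$, $K_t\le(\eta\dot q(H;t))^{-1/2}$. So Assumption 3 holds for all $p$.
* For the aspect ratio, $\dot q=2h^2u$. On $\{Y>t+\eta\}$, $K_t\le CZ^{-1/2}$ and $H\le\sqrt Z/t$. So Assumption 3 holds for $2<p<3$, and for all $p$ if the heights are bounded away from zero.

If $|\partial g/\partial z|$ satisfies the same bounds as $g$, then $\tau(\cdot)$ is Lipschitz near $t$.

## Appendix B: Proof of Theorem 1

We use two published inequalities. Let $\xi_1,\ldots,\xi_k$ be independent and centered, with finite $p$th moments, $p>2$.

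* Rosenthal (1970): $E|\sum\xi_i|^p\le C_p\{(\sum E\xi_i^2)^{p/2}+\sum E|\xi_i|^p\}$.
* Sakhanenko (1985): there is a coupling with independent centered normal variables $\xi_i'$, of the same variances, such that $E\max_{j\le k}|\sum_{i\le j}(\xi_i-\xi_i')|^p\le C_p\sum E|\xi_i|^p$.

Say that a family $(\phi_s)_{|s|\le1}$ of functions of $(Z,H)$ has *envelope* $\mathcal E$ if $\phi_0=0$ and $|\phi_s-\phi_{s'}|\le|s-s'|^{1/2}\mathcal E$. In that case
$$\Bigl\|\sup_{|s|\le1}\Bigl|\sum_{i\le k}\bigl(\phi_s(Z_i,H_i)-P\phi_s\bigr)\Bigr|\Bigr\|_p\le C\bigl(k^{1/2}\|\mathcal E\|_2+k^{1/p}\|\mathcal E\|_p\bigr).\tag{17}$$
Indeed, by Rosenthal's inequality, the largest increment on the dyadic grid of level $j$ has $L^p$ norm at most $2^{j/p-j/2}$ times the right side. These factors are summable.

*Step 1: Reduction to a marked process.* Put $x=(Y-t)/b$ and
$$k_s(x)=\int_0^s(x-v)_+^{-1/2}dv=2\bigl(x_+^{1/2}-(x-s)_+^{1/2}\bigr),\qquad\tilde\psi_s=Wb^{-1/2}k_s(x).$$
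Let $\mathcal E_b=W\max(|Y-t|,b)^{-1/2}1_{[Y>t-b]}$. By (3) and Assumption 3,
$$\|\mathcal E_b\|_2\le C\sqrt{\ln(1/b)},\qquad\|\mathcal E_b\|_p\le Cb^{1/p-1/2}.\tag{18}$$
By (2), the families $\psi_{b,s}$ and $\tilde\psi_s$ have envelope $C\mathcal E_b$, and their difference has envelope $Cb\mathcal E_b$.

Define a mark and a deterministic kernel by
$$V=\begin{cases}Wb^{-1/2},&|x|\le2,\\K_t-\chi,&|x|>2,\end{cases}\qquad J_s(x)=\begin{cases}k_s(x),&|x|\le2,\\\sqrt x\,k_s(x),&2<x\le\eta/b,\\s,&\text{otherwise.}\end{cases}$$
Direct calculation gives
$$\tilde\psi_s-s\chi-VJ_s(x)=\begin{cases}0,&x<-2,\\-s\chi,&|x|\le2,\\\chi\,(\sqrt x\,k_s(x)-s),&2<x\le\eta/b,\\K_t\,(\sqrt x\,k_s(x)-s),&x>\eta/b.\end{cases}$$
For $x>2$, the $s$-derivative of $\sqrt x\,k_s(x)-s$ is $O(1/x)$. Hence $\phi_s=\psi_{b,s}-s\chi-VJ_s(x)$ has envelope
$$Cb\,\mathcal E_b+C\frac{1+W}{1+|x|}1_{[-2\le x\le\eta/b]}.$$
This envelope has $L^2$ norm $O(\sqrt b)$ and $L^p$ norm $O(1)$. By (17), replacing $\nu_n(\psi_{b,s}-s\chi)$ by $\nu_n(VJ_s)$ costs $C(\sqrt b+n^{1/p-1/2})$ in the norm of the theorem. Assumption 1 gives $P(\psi_{b,s}-s\chi)=O(b^\gamma)$, so also $\sup_s|P(VJ_s)|\le C\sqrt b$.

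*Step 2: Poissonization.* Extend the sample to an infinite sequence. Let $n'$ be an independent Poisson variable with mean $n$, and put
$$A(y)=(n\tau)^{-1/2}\Bigl(\sum_{i\le n'}V_i1_{[x_i\le y]}-nE[V;x\le y]\Bigr).$$
The difference $\sqrt\tau\int J_s\,dA-\nu_n(VJ_s)$ has two parts. One is $n^{-1/2}(n'-n)P(VJ_s)$, which costs $C\sqrt b$. The other is $\pm n^{-1/2}$ times a sum of $|n'-n|$ centered terms. Apply (17) to it conditionally on $n'$, and use $\|n'-n\|_p\le C\sqrt n$. The cost is at most
$$Cn^{-1/4}\bigl(\sqrt{\ln(1/b)}+\|\chi\|_2\bigr)+Cn^{1/p-1/2}\bigl(b^{1/p-1/2}+\|\chi\|_p\bigr).$$

*Step 3: Gaussian approximation.* The process $A$ has independent centered increments. Its variance function $\Sigma(y)=\tau^{-1}E[V^2;x\le y]$ is bounded and continuous. Partition $\mathbb R$ into $k$ intervals on which $\Sigma$ has equal increments. Rosenthal's inequality for compound Poisson sums bounds the sum of the $p$th absolute moments of the corresponding increments of $A$ by
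$$C\bigl(k^{1-p/2}\Sigma(\infty)^{p/2}+n^{1-p/2}E|V|^p\bigr).$$
Apply Sakhanenko's inequality to these increments, and fill in the Gaussian sums with Brownian bridges. Doob's inequality gives the same bound for the $p$th moment of the largest oscillation within an interval, for both processes. Taking $k$ large, we obtain a Brownian motion $B_0$ with
$$\bigl\|\sup_y|A(y)-B_0(\Sigma(y))|\bigr\|_p\le Cn^{1/p-1/2}\bigl(b^{1/p-1/2}+\|\chi\|_p\bigr).$$
The supremum and total variation of $J_s$ are bounded uniformly in $s$ and $b$. For $x>2$ this follows from $\sqrt x\,k_s(x)=2s/(1+\sqrt{1-s/x})$. By integration by parts, we may replace $\int J_s\,dA$ by $\Gamma(s)=\int J_s\,d(B_0\circ\Sigma)$ at the same cost.

Set $\sigma^2(x)=\Sigma'(x)$ on $[-2,2]$, $\sigma^2(x)=x\Sigma'(x)$ on $(2,\eta/b]$, and $\sigma=0$ elsewhere. Then
$$\Gamma(s)=\int k_s\sigma\,dB+s\zeta_0,$$
where $B$ is a two-sided Brownian motion and $\zeta_0$ is an independent centered normal variable. By (3) and (4),
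$$|\sigma(x)-1|\le|\sigma^2(x)-1|\le Cb^\alpha(1+|x|)^\alpha,\qquad x\ge-2.\tag{19}$$
For $x>\eta/b$ this bound is trivial.

*Step 4: Identification of the process.* Let $R=\rho(\chi)/b$. Since $\rho(\chi)\ge c$, we can choose $b_0$ so that $R\ge2e$. For distinct $u,v<\ell$,
$$\int_{-\infty}^\ell(x-u)_+^{-1/2}(x-v)_+^{-1/2}dx=\ln\frac{(\sqrt{\ell-u}+\sqrt{\ell-v})^2}{|u-v|}.\tag{20}$$
Integrating over $[0,1]^2$ and letting $\ell\to\infty$ gives $\int(k_1^2-x^{-1}1_{[x>2]})\,dx=\ln8+3/2$. The integrand is $O(x^{-2})$ at infinity. By (19) and (5),
$$\begin{aligned}\operatorname{Var}\Gamma(1)&=\int\bigl(k_1^2-x^{-1}1_{[x>2]}\bigr)\sigma^2dx+\tau^{-1}E[(K_t-\chi)^2;|Y-t|>2b]\\&=\ln R+3/2+O(b^\alpha).\end{aligned}\tag{21}$$

The function $k_s-sk_1$ and its $s$-derivative are $O(x^{-3/2})$ at infinity. Define $G^\circ(s)=\int(k_s-sk_1)\,dB$ for $|s|\le1$. Letting $\ell\to\infty$ in (20) shows that $G^\circ$ has the law of $G_R^\circ$, and that
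$$\int(k_s-sk_1)k_1\,dx=\operatorname{Cov}(G_R^\circ(s),G_R(1)).\tag{22}$$
By (19), the increments of $\Gamma(s)-s\Gamma(1)-G^\circ(s)$ have standard deviation at most $Cb^\alpha|s-s'|^{1/2}$. Chaining gives
$$\Bigl\|\sup_{|s|\le1}|\Gamma(s)-s\Gamma(1)-G^\circ(s)|\Bigr\|_p\le Cb^\alpha.\tag{23}$$

It remains to adjust the linear term. Let $\mathcal H$ be the closed linear span of $\{G^\circ(s):|s|\le1\}$, and let $\Pi$ be the orthogonal projection onto it. By (22), there is $Q\in\mathcal H$ whose covariance with $G^\circ(s)$ is the left side of (22). Its norm does not depend on $R$, so $\|Q\|_2^2\le\operatorname{Var}G_2(1)=\ln2+3/2$. We have
$$\operatorname{Cov}\bigl(G^\circ(s),\Pi\Gamma(1)-Q\bigr)=\int(k_s-sk_1)k_1(\sigma-1)\,dx.$$
The part of this integral over $x\le2$ is the covariance of $G^\circ(s)$ with $\int_0^2k_1(\sigma-1)\,dB$, a variable of norm $O(b^\alpha)$.

Call the remaining part $e(s)$. Then $e(0)=e(1)=0$, and on $[-1,1]$,
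$$|e''(s)|\le Cb^\alpha\int_2^\infty x^{\alpha-2}dx\le Cb^\alpha.$$
Thus $e'$ extends to a function of norm $O(b^\alpha)$ in $H^1(\mathbb R)$. By (G3), $e(s)$ is the covariance of $G_R(s)$ with a variable of norm $O(b^\alpha)$. Since $e(1)=0$, it is also the covariance of $G_R^\circ(s)$ with that variable. Projecting and transferring to $\mathcal H$ by isometry, we conclude that
$$\|\Pi\Gamma(1)-Q\|_2\le Cb^\alpha.\tag{24}$$

Write $\Gamma(1)=\Pi\Gamma(1)+\sigma_1\zeta_1$, with $\zeta_1$ standard normal and independent of $G^\circ$. Put $\sigma_2^2=\ln R+3/2-\|Q\|_2^2\ge1$. By (21) and (24), $|\sigma_1-\sigma_2|\le Cb^\alpha$. By (22), the process
$$G^\circ(s)+s(Q+\sigma_2\zeta_1)$$
has exactly the law of $G_R$ on $[-1,1]$. By (23) and (24), it is within $Cb^\alpha$ of $\Gamma$ in the norm of the theorem. Adding the errors from the four steps completes the proof. ∎
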